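# A Direct Proof of the Error Bound for Switching Delays in Incrementally Stable Switched Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kido, Sedwards and Hasuo bounded the error that switching delays cause in a periodically switched system, when the delays are shorter than the period. They assume incremental Lyapunov functions with bounded intermode derivatives: either one common function, or several comparable ones together with a dwell-time condition. Their proof goes through an approximate bisimulation between two transition systems. We obtain the same bounds, under the same assumptions, from one chain of three inequalities. The chain compares the error at any time with the error at the preceding period's *deadline*, by which its switch must have occurred. The actual switching times never enter, and no transition system is needed. The argument also gives the time-varying bounds, and it allows arbitrary switching before each deadline.

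## 1. Introduction

**Switching Delays.** A controller that acts over a network cannot change the mode of a plant instantly. Suppose it issues a command every $\tau$ time units, and each command takes effect within $\delta_0<\tau$. How far can the plant drift from its intended trajectory?

Kido, Sedwards and Hasuo (2018), cited below as [KSH], answered this for incrementally stable systems. Suppose a Lyapunov function $V(x,y)\ge\underline\alpha(\|x-y\|)$ decays at exponential rate $\kappa$ when $x$ and $y$ follow the same mode, and has derivative at most $\nu$ when they follow different modes. Their main theorem says that the drift never exceeds
$$
\underline\alpha^{-1}\!\left(\frac{\nu\delta_0}{1-e^{-\kappa(\tau-\delta_0)}}\right).
$$
A second version allows one Lyapunov function per mode, provided these agree up to a factor $\mu$ and $\tau-\delta_0>(\log\mu)/\kappa$.

**The Proof by Approximate Bisimulation.** The proof in [KSH] estimates the error from one actual switching instant to the next. These instants differ between the delayed and the ideal system, and much of the proof serves to reconcile them. It proceeds by

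- encoding both systems as transition systems whose states carry a time and a mode;
- defining a distance and a lifted Lyapunov function on such states, both of which advance the ideal state by the delay;
- establishing a relaxed approximate bisimulation, whose precision changes with each transition;
- solving a recurrence, and extending the resulting bound from switching instants to all times.

The argument is then adapted to multiple Lyapunov functions.

**A Proof by Deadlines.** We use the fixed times $k\tau+\delta_0$ instead. Whatever the delays are, both systems run in the same mode from $k\tau+\delta_0$ until $(k+1)\tau$. Let $w_k(t)$ be the Lyapunov function of the $k$-th commanded mode, evaluated on the two states at time $t$. For $k\ge1$ and *every* $t$ in the $k$-th period,
$$
w_k(t)\le w_k(k\tau)+\nu\delta_0\le \mu\,w_{k-1}(k\tau)+\nu\delta_0\le \mu e^{-\kappa(\tau-\delta_0)}\,w_{k-1}\bigl((k-1)\tau+\delta_0\bigr)+\nu\delta_0 ,
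$$
with $\mu=1$ for a common function. The error is zero in the initial period, so induction finishes the proof.

**Contributions.** We prove the common and the multiple Lyapunov bounds of [KSH], and their time-varying refinements, by this single argument. The assumptions, the constants and the underlying growth-and-decay estimate are those of [KSH]. What we change is the pair of times that the estimate compares. This removes every step listed above except a geometric sum. It also shows that the plant may switch arbitrarily before each deadline.

The complete proof is in Appendix A and uses no result from the literature. Appendix B, on which the error bounds do not depend, recovers the approximate bisimulation.

## 2. Switched Systems

We write $\mathbb R^+=[0,\infty)$ and $\mathbb N=\{0,1,2,\dots\}$, and $\|\cdot\|$ is the Euclidean norm.

**Definition 2.1 (switched system).** A *switched system* is given by a finite set $P$ of modes and a locally Lipschitz vector field $f_p$ on $\mathbb R^n$ for each $p\in P$. A *switching signal* is a right-continuous, piecewise constant map $\mathbf p:\mathbb R^+\to P$ with finitely many discontinuities in each bounded interval.

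We write $\mathbf x(t,x,\mathbf p)$ for the continuous, piecewise $C^1$ solution of $\dot{\mathbf x}=f_{\mathbf p(t)}(\mathbf x)$ that starts at $x$. As in [KSH], trajectories are taken to exist for all $t\ge0$. A mode $p$ also denotes the constant signal with that value.

Fix $0\le\delta_0<\tau$. For $k\in\mathbb N$, the $k$-th *period* and its *deadline* are
$$
I_k:=[k\tau,(k+1)\tau),\qquad s_k:=k\tau+\delta_0\in I_k .
$$

**Definition 2.2 (periodicity, perturbation).** A switching signal $\mathbf p$ is *$\tau$-periodic* if it has a constant value $p_k$ on each $I_k$. A switching signal $\mathbf q$ is a *$\delta_0$-perturbation* of such a $\mathbf p$ if $\mathbf q=\mathbf p$ outside $\bigcup_{k\ge1}[k\tau,s_k)$.

**Remark 2.3.** The delayed signals in [KSH, Thms. 5.5 and 6.3] are the perturbations that take only the values $p_{k-1}$ and $p_k$ on $[k\tau,s_k)$. We do not need this restriction.

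## 3. Incremental Stability

We recall the Lyapunov functions for incremental stability of Angeli (2002), in the form used by Girard, Pola and Tabuada (2010). A $\mathcal K_\infty$ function is an increasing bijection of $\mathbb R^+$. For a $C^1$ function $V:\mathbb R^n\times\mathbb R^n\to\mathbb R^+$ and modes $p,p'$, put
$$
D_{p,p'}V(x,y):=\frac{\partial V}{\partial x}(x,y)\,f_p(x)+\frac{\partial V}{\partial y}(x,y)\,f_{p'}(y).
$$
This is the rate of change of $V$ when $x$ follows mode $p$ and $y$ follows mode $p'$.

**Definition 3.1.** A $C^1$ function $V_p:\mathbb R^n\times\mathbb R^n\to\mathbb R^+$ is a *$\delta$-GAS Lyapunov function* for the mode $p$ if there are $\underline\alpha,\overline\alpha\in\mathcal K_\infty$ and $\kappa>0$ such that, for all $x,y$,
$$
\underline\alpha(\|x-y\|)\le V_p(x,y)\le\overline\alpha(\|x-y\|), \tag{1}
$$
$$
D_{p,p}V_p(x,y)\le-\kappa V_p(x,y). \tag{2}
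$$

When every mode has such a function, we take $\underline\alpha$ and $\kappa$ to be the minima over the modes, and $\overline\alpha$ the maximum. If one function $V$ serves for all modes, it is a *common* $\delta$-GAS Lyapunov function.

## 4. Error Bounds for Delays I: Common Lyapunov Functions

Condition (2) says nothing about states that follow different modes. For these we use the assumption introduced in [KSH, Assumption 5.1].

**Assumption 4.1 (bounded intermode derivative).** There is $\nu\ge0$ such that $D_{p,p'}V\le\nu$ on $\mathbb R^n\times\mathbb R^n$ whenever $p\ne p'$.

The following contains the main theorem of [KSH], their Thm. 5.5.

**Theorem 4.2.** *Let $V$ be a common $\delta$-GAS Lyapunov function that satisfies Assumption 4.1. Let $\mathbf p$ be $\tau$-periodic and let $\mathbf q$ be a $\delta_0$-perturbation of $\mathbf p$. Then, for all $x\in\mathbb R^n$ and $t\ge0$,*
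$$
\|\mathbf x(t,x,\mathbf q)-\mathbf x(t,x,\mathbf p)\|\le\underline\alpha^{-1}\!\left(\frac{\nu\delta_0}{1-e^{-\kappa(\tau-\delta_0)}}\right).
$$

## 5. Error Bounds for Delays II: Multiple Lyapunov Functions

Now each mode may have its own function. The assumptions are those of [KSH, §6], whose $\nu'$ we write as $\nu$.

**Assumption 5.1.** Each mode $p$ has a $\delta$-GAS Lyapunov function $V_p$, and there are $\nu\ge0$ and $\mu\ge1$ such that, on $\mathbb R^n\times\mathbb R^n$,
$$
D_{p,p'}V_{p'}\le\nu\qquad\text{for all }p\ne p', \tag{3}
$$
$$
V_p\le\mu V_{p'}\qquad\text{for all }p,p'. \tag{4}
$$

Requiring $\mu\ge1$ loses nothing, since (4) with $p=p'$ forces it. Throughout, we put
$$
\lambda:=\mu e^{-\kappa(\tau-\delta_0)} .
$$
The dwell-time condition $\tau-\delta_0>(\log\mu)/\kappa$ says exactly that $\lambda<1$. The following contains [KSH, Thm. 6.3].

**Theorem 5.2.** *Suppose that Assumption 5.1 holds and that $\tau-\delta_0>(\log\mu)/\kappa$. Let $\mathbf p$ be $\tau$-periodic and let $\mathbf q$ be a $\delta_0$-perturbation of $\mathbf p$. Then, for all $x\in\mathbb R^n$ and $t\ge0$,*
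$$
\|\mathbf x(t,x,\mathbf q)-\mathbf x(t,x,\mathbf p)\|\le\underline\alpha^{-1}\!\left(\frac{\nu\delta_0}{1-\mu e^{-\kappa(\tau-\delta_0)}}\right).
$$

## 6. Example

**System Description.** Consider a heater with modes $P=\{0,1\}$ and dynamics $f_p(x)=-x+p$ on $\mathbb R$.

**Analysis.** Off the diagonal, $V(x,y)=|x-y|$ satisfies (2) and Assumption 4.1 with $\kappa=\nu=1$. By Remark A.4, its nonsmoothness on the diagonal is harmless. Theorem 4.2 therefore bounds the error by $\delta_0/(1-e^{-(\tau-\delta_0)})$.

For comparison, let $\delta_0>0$ and $\mathbf p\equiv0$, and let $\mathbf q=1$ exactly on the intervals $[k\tau,s_k)$ with $k\ge1$. The error $E_k$ at time $s_k$ satisfies
$$
E_0=0,\qquad E_k=e^{-\tau}E_{k-1}+1-e^{-\delta_0}.
$$
It thus tends to $(1-e^{-\delta_0})/(1-e^{-\tau})$. For fixed $\tau$, the ratio of this limit to the bound tends to $1$ as $\delta_0\to0$. So in this example the bound is asymptotically exact over all perturbations. The signal $\mathbf q$ is not a pure delay of $\mathbf p$, and we make no such claim for pure delays.

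## 7. Related Work

The closest work is [KSH]. The theorems for delayed signals and the intermode assumptions are due to that paper. So is the estimate "contract by $\lambda$, then add $\nu\delta_0$", which appears in the proofs of its Lems. A.2 and A.4 as a statement about consecutive switching instants. We know of no other proof of these theorems. The same authors also study delays in the Skorokhod distance, a different measure of error (Kido, Sedwards and Hasuo, 2019). We have not compared our argument with the proofs in that paper.

Following a Lyapunov function directly along two trajectories is standard. Girard, Pola and Tabuada (2010, Thms. 2.7 and 2.8) prove incremental stability in this way, for two trajectories with the *same* signal. Our proof is in the same spirit, with two different signals. The use of one function per mode goes back to work such as Branicky (1998).

It is also well known that a Lyapunov function may be allowed to grow during short intervals. Zhai et al. (2001) do this for unstable modes. Zhang and Gao (2010) and Wakaiki and Yamamoto (2015) do it for intervals on which the modes of plant and controller disagree. Bounding a function by a fraction of its earlier values plus a constant is the idea behind the trajectory-based approach of Mazenc and Malisoff (2015). These works concern stability, rather than the distance between a delayed and an ideal trajectory. We claim none of these techniques as new.

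Approximate bisimulation is due to Girard and Pappas (2007). In the synthesis workflow of [KSH] it is used twice, for delays and for discretizing the state space. Our proof concerns only the first use.

## 8. Conclusions and Future Work

Under the Lyapunov assumptions of [KSH], the error bounds for switching delays follow from a single comparison with the preceding deadline. The proof depends only on when the two signals are guaranteed to agree.

Like the original, our result compares the two systems under a fixed sequence of commands. With state feedback, the two systems may receive different commands, and their signals need not agree after the deadline. That case would need a further argument.

## References

- D. Angeli (2002). A Lyapunov approach to incremental stability properties. *IEEE Trans. Automat. Control* 47(3), 410–421.
- M. S. Branicky (1998). Multiple Lyapunov functions and other analysis tools for switched and hybrid systems. *IEEE Trans. Automat. Control* 43(4), 475–482.
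- A. Girard and G. J. Pappas (2007). Approximation metrics for discrete and continuous systems. *IEEE Trans. Automat. Control* 52(5), 782–798.
- A. Girard, G. Pola and P. Tabuada (2010). Approximately bisimilar symbolic models for incrementally stable switched systems. *IEEE Trans. Automat. Control* 55(1), 116–126. Numbering follows arXiv:0807.5022.
- [KSH] K. Kido, S. Sedwards and I. Hasuo (2018). Bounding errors due to switching delays in incrementally stable switched systems. *IFAC-PapersOnLine* 51(16), 247–252. Numbering follows the extended version, arXiv:1712.06311.
- K. Kido, S. Sedwards and I. Hasuo (2019). Switching delays and the Skorokhod distance in incrementally stable switched systems. *Lecture Notes in Computer Science* 11267, 109–126.
- F. Mazenc and M. Malisoff (2015). Trajectory based approach for the stability analysis of nonlinear systems with time delays. *IEEE Trans. Automat. Control* 60(6), 1716–1721.
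- M. Wakaiki and Y. Yamamoto (2015). Stability analysis of sampled-data switched systems with quantization. arXiv:1509.00540.
- G. Zhai, B. Hu, K. Yasuda and A. N. Michel (2001). Stability analysis of switched systems with stable and unstable subsystems: an average dwell time approach. *Int. J. Systems Science* 32(8), 1055–1061.
- L. Zhang and H. Gao (2010). Asynchronously switched control of switched linear systems with average dwell time. *Automatica* 46(5), 953–958.

## Appendix A. Time-Varying Error Bounds and Proofs

We prove a bound that depends on the period and needs no dwell-time condition. Theorems 4.2 and 5.2 follow from it at once.

**Theorem A.1.** *Suppose that Assumption 5.1 holds. Let $\mathbf p$ be $\tau$-periodic and let $\mathbf q$ be a $\delta_0$-perturbation of $\mathbf p$. Then, for all $x\in\mathbb R^n$, $k\in\mathbb N$ and $t\in I_k$,*
$$
\|\mathbf x(t,x,\mathbf q)-\mathbf x(t,x,\mathbf p)\|\le\underline\alpha^{-1}(b_k),\qquad\text{where}\quad b_k:=\nu\delta_0\sum_{j=0}^{k-1}\lambda^j .
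$$

*Proof.* Put $x_t:=\mathbf x(t,x,\mathbf q)$, $y_t:=\mathbf x(t,x,\mathbf p)$ and $w_k(t):=V_{p_k}(x_t,y_t)$. Each $w_k$ is continuous and piecewise $C^1$. At all but finitely many $t\in I_k$, its derivative is $D_{\mathbf q(t),p_k}V_{p_k}(x_t,y_t)$. By (2) and (3),
$$
\dot w_k\le-\kappa w_k\le0\quad\text{where }\mathbf q=p_k,\qquad\quad \dot w_k\le\nu\quad\text{elsewhere in }I_k. \tag{5}
$$
The first case applies on $[s_k,(k+1)\tau)$, and on all of $I_0$. Hence, for $k\ge1$ and $t\in I_k$,
$$
\begin{aligned}
w_k(t)&\le w_k(k\tau)+\nu\delta_0 &&\text{by (5), as $w_k$ can grow only on $[k\tau,s_k]$}\\
&\le\mu\,w_{k-1}(k\tau)+\nu\delta_0 &&\text{by (4)}\\
&\le\lambda\,w_{k-1}(s_{k-1})+\nu\delta_0 &&\text{by (5) on $[s_{k-1},k\tau]$, of length $\tau-\delta_0$.}
\end{aligned}\tag{6}
$$
On $I_0$ we have $w_0\le w_0(0)=0=b_0$, by (5) and (1). Since $s_{k-1}\in I_{k-1}$ and $b_k=\lambda b_{k-1}+\nu\delta_0$, induction with (6) gives $w_k\le b_k$ on $I_k$. Finally, $\underline\alpha(\|x_t-y_t\|)\le w_k(t)$ by (1). ∎

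*Proof of Theorems 4.2 and 5.2.* If $\lambda<1$, then $b_k\le\nu\delta_0/(1-\lambda)$ for all $k$. This gives Theorem 5.2. Theorem 4.2 is the case $V_p=V$ and $\mu=1$, where $\lambda<1$ because $\delta_0<\tau$. ∎

**Remark A.2.** For $\lambda\ne1$ we have $b_k=\nu\delta_0(1-\lambda^k)/(1-\lambda)$. With $\mu=1$ this is the time-varying bound of [KSH, Thm. A.3]. For general $\mu$ it is the solution of the recurrence in their Lem. A.4. Their Thm. A.5 prints $\mu e^{-\kappa(\tau-\delta_0)k}$ in place of $\lambda^k$. We read this as a misprint, since for $\mu>1$ and $k=0$ it can make the argument of $\underline\alpha^{-1}$ negative. For $\lambda<1$ and $k\ge1$, our bound implies the printed one.

**Remark A.3.** The upper bound in (1) is used only through $V_p(x,x)=0$.

**Remark A.4 (nonsmoothness on the diagonal).** The results remain true if each $V_p$ is continuous everywhere but $C^1$ only on $\{x\ne y\}$, with (2) and (3) required only there. This covers functions such as $\sqrt{(x-y)^TM(x-y)}$.

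Indeed, the proof uses (5) only in the integrated forms
$$
w_k(b)\le w_k(a)+\nu(b-a)\qquad\text{and}\qquad w_k(b)\le e^{-\kappa(b-a)}w_k(a),
$$
the second on intervals where the modes agree. Both are trivial if $w_k(b)=0$. Otherwise, let $c$ be the last zero of $w_k$ in $[a,b]$, or $c=a$ if there is none. On $(c,b]$ we have $x_t\ne y_t$, so (5) holds there, and continuity gives the integrated form on $[c,b]$. Since $c=a$ or $w_k(c)=0$, the form on $[a,b]$ follows.

## Appendix B. Recovering the Approximate Bisimulation

For completeness we also derive Lems. 5.4, 6.2, A.2 and A.4 of [KSH]. Here the chain (6) becomes essentially their original computation. The definitions below are theirs.

The transition system $T_{\delta_0}$ has states $(x,t,p)$ with $x\in\mathbb R^n$, $p\in P$ and $t\in[k\tau,s_k]$ for some $k$. Such a state has a transition labelled $p$ to
$$
(\mathbf x(t'-t,x,p),\,t',\,p')\qquad\text{for each }t'\in[(k+1)\tau,s_{k+1}]\text{ and }p'\in P.
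$$
The initial states are those with $t=0$. The system $T_0$ is defined in the same way with $\delta_0=0$.

Take a state $(x,t,p)$ of $T_{\delta_0}$ and a state $(y,k\tau,p)$ of $T_0$ with the same mode and with $t\in[k\tau,s_k]$. Put $\hat y:=\mathbf x(t-k\tau,y,p)$, and give this pair the values
$$
d:=\|x-\hat y\|,\qquad V':=V_p(x,\hat y).
$$
For all other pairs, $d=V'=\infty$. For $\varepsilon\ge0$, let $R_\varepsilon$ consist of the pairs with $V'\le\underline\alpha(\varepsilon)$, and let
$$
g(\varepsilon):=\underline\alpha^{-1}\bigl(\lambda\,\underline\alpha(\varepsilon)+\nu\delta_0\bigr).
$$

**Lemma B.1.** *Suppose that Assumption 5.1 holds. Every pair in $R_\varepsilon$ has $d\le\varepsilon$. Every transition from one member of the pair is matched by an equally labelled transition from the other, with the two targets in $R_{g(\varepsilon)}$.*

*If moreover $\lambda<1$ and $\varepsilon=\underline\alpha^{-1}(\nu\delta_0/(1-\lambda))$, then $g(\varepsilon)=\varepsilon$. Thus $R_\varepsilon$ is an $\varepsilon$-approximate bisimulation, and it relates each initial state to itself.*

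*Proof.* The bound on $d$ follows from (1). Let $(x,t,p)$ and $(y,k\tau,p)$ be related by $R_\varepsilon$. Match a transition of either state by any transition of the other with the same target mode $p'$. The targets then have the form $(x',t',p')$ and $(y',(k+1)\tau,p')$.

Let $x_r$, for $r\ge t$, start from $x_t=x$ and follow mode $p$. Let $y_r$, for $r\ge k\tau$, start from $y_{k\tau}=y$, follow mode $p$ until time $(k+1)\tau$, and follow $p'$ afterwards. Put $w(r):=V_p(x_r,y_r)$ and $\tilde w(r):=V_{p'}(x_r,y_r)$. The value of $V'$ is $w(t)$ on the old pair and $\tilde w(t')$ on the new pair.

We have $t'-(k+1)\tau\le\delta_0$ and $(k+1)\tau-t\ge\tau-\delta_0$. So the three steps of (6) give
$$
\tilde w(t')\le\tilde w((k+1)\tau)+\nu\delta_0\le\mu\,w((k+1)\tau)+\nu\delta_0\le\lambda\,w(t)+\nu\delta_0\le\underline\alpha(g(\varepsilon)).
$$
The identity $g(\varepsilon)=\varepsilon$ follows by substitution, and an initial state paired with itself has $V'=0$. ∎
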